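# Arbitrary Outliers and the Exact Limits of Classification in High-Dimension, Low-Sample-Size Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart two $d$-dimensional Gaussian populations with identity covariance must be for consistent classification when $m\le n/20$ of the $n$ training points in each class are arbitrary outliers. Put $\omega=m/(n-m)$, and suppose that the clean problem is solvable. For linear classifiers, the critical squared distance is $(\omega+\sqrt{4\omega+5\omega^2})\,d/n$, whether $n$ is fixed or grows. Thus, for fixed $n$, one outlier per class raises the required squared distance from order $\sqrt d$ to order $d$ for every method that outputs a hyperplane. Nonlinear classifiers lose nothing in that setting. For unrestricted classifiers, growing $n$ and a fixed outlier fraction, there are three phases. The critical value is the linear one if $d\ll n^{3/2}$, equals $(\omega+\sqrt{4\omega+\omega^2})\,d/n$ if $n^{3/2}\ll d\ll n^2/\log n$, and equals $4\arcsin(\omega)\sqrt{d/\log n}$ if $d\gg n^2/\log n$. Above these values an explicit rule is consistent. Below them no rule beats a coin toss in the worst case.

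## 1. Introduction

High-dimension, low-sample-size (HDLSS) observations lie close to the vertices of a regular simplex (Hall et al., 2005). This geometry underlies the analysis of distance-based classifiers (Chan and Hall, 2009; Aoshima and Yata, 2014), distance-weighted discrimination (Marron et al., 2007), and the support vector machine (SVM) with its bias correction (Nakayama et al., 2017). It also makes classification much easier than estimation. With identity covariance and $n$ observations per class, the means can be estimated only to squared error $d/n$. Yet a squared mean distance $\Delta\gg1+\sqrt{d/n}$ is enough to classify.

Nakayama (2026) added outliers to this picture. That paper solves the limiting hard-margin SVM for independent outliers whose offsets are nearly orthogonal to the population contrast. It shows that the outliers act through one effective distance and do much of their damage through the intercept. It proposes a bias correction or a soft margin as a remedy, and it leaves general outliers and robust variants open.

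Existing robustness theory does not say how well any remedy can work. Robust mean estimators have squared error of order $d/n+(m/n)^2$ (Diakonikolas and Kane, 2023; Peng and Neykov, 2026), so plugging them in is guaranteed to succeed when $\Delta\gg1+d/n$. Canonne et al. (2023) work below the estimation scale, but for testing a mean and up to logarithmic factors. Poisoning has been analyzed for particular learners (Suya et al., 2023; Flynn et al., 2026). Closest in spirit, Hoang (2024) observes that a poisoned point can carry $\sqrt d$ times the influence of a clean one. He uses this to break two robust gradient methods and suggests that a general impossibility may hold.

We therefore ask two questions. Can any modification of the SVM, or any other linear classifier, keep the clean consistency condition when the outliers are arbitrary? If not, what is the exact price, and can a nonlinear rule avoid it? We obtain the following answers.

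- After a spectral filter, the simplex geometry holds with arbitrary outliers, up to one sparse vector that the training data do not reveal (Lemma 3.3). This vector obeys two explicit constraints (Lemma 4.1).
- Conversely, such vectors are produced by outliers that leave the marginal law of the training sample unchanged (Lemma 5.1).
- We find the exact threshold for linear classifiers, for all relative sizes of $n$ and $d$ (Theorem 6.1). For fixed $n$ the answer to the first question is no, although a nonlinear rule succeeds (Corollary 7.2).
- We find the order of the threshold for unrestricted classifiers in every regime, and its exact constant in three phases (Theorems 7.1 and 8.3, Corollary 8.4).

Several tools are borrowed. Spectral filtering is standard in robust estimation (Diakonikolas and Kane, 2023) and was used for $n\le d$ by Canonne et al. (2023). Empirical characteristic functions, and priors with matching Fourier transforms, come from work on mean-shift contamination (Cai and Jin, 2010; Kotekal and Gao, 2025; Diakonikolas et al., 2026). The logarithm in our third phase is the one found by Kotekal and Gao. Mahloujifar et al. (2019) used concentration of measure to amplify poisoning attacks.

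## 2. Setup

### 2.1. Populations and outliers

Let $\Pi_i=N(\mu_i,I_d)$ and $\sigma_i=(-1)^i$ for $i=1,2$. Put $\mu=\mu_2-\mu_1$ and $\Delta=\|\mu\|^2$. The index sets $J_1,J_2$ have $n$ elements each, and the labels are $t_j=\sigma_i$ for $j\in J_i$. The clean sample consists of the vectors $\mu_i+z_j$, $j\in J_i$, where $Z=(z_1,\dots,z_{2n})$ has independent standard normal entries.

A *contamination mechanism* replaces at most $m$ points of each class by arbitrary vectors. It may use the means, the clean sample, the definition of the classifier, and its own randomness. It does not see the new observation $x_0$ to be classified.

We observe the resulting matrix $X=(x_1,\dots,x_{2n})$. Let $O$ contain exactly $m$ indices of each class, including all replaced ones, and let $S$ be its complement.

### 2.2. Classifiers and thresholds

Let $e(i)$ be the probability of misclassifying an independent $x_0\sim\Pi_i$. The *risk* of a classifier is the supremum of $\max\{e(1),e(2)\}$ over all mechanisms and all means with $\Delta\ge\Delta_0$. The classifier may depend on $m$ and $\Delta_0$. Let $\mathcal R$ be the infimum of the risk over all classifiers, including randomized ones, so that $\mathcal R\le1/2$.

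A *linear classifier* is any measurable map $X\mapsto f_X$ into the affine functions with unit gradient. It assigns $x_0$ to $\Pi_2$ when $f_X(x_0)>0$. Let $\mathcal R_{\rm lin}$ be the infimum of the risk over these. This covers hard-margin, soft-margin and bias-corrected linear SVMs and distance-weighted discrimination, preceded by any deterministic outlier removal.

Put
$$
\epsilon=\frac mn,\qquad \omega=\frac m{n-m},\qquad \tau=\frac dn,\qquad \rho=\omega\tau,\qquad \ell=\log(e+n\epsilon^2),
$$
and define
$$
\Delta_1=\big(\omega+\sqrt{4\omega+5\omega^2}\big)\tau,\qquad
\Delta_2=\big(\omega+\sqrt{4\omega+\omega^2}\big)\tau,\qquad
\Delta_3=4\arcsin(\omega)\sqrt{d/\ell}.
$$
The first two satisfy
$$
\Delta_1^2=2\rho(\Delta_1+2\tau+2\rho),\qquad \Delta_2^2=2\rho(\Delta_2+2\tau).\tag{2.1}
$$

### 2.3. Assumptions

Let $d\to\infty$, with $n,m,\Delta_0$ arbitrary functions of $d$. In particular, $n$ may be fixed. We use two conditions.

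- **(A1)** $1\le m\le n/20$.
- **(A2)** $\Delta_0/(1+\sqrt\tau)\to\infty$.

Condition (A2) says that the signal-to-noise ratio $\Delta_0^2/(\Delta_0+d/n)$ of the clean problem diverges; compare Ndaoud (2022). Under (A1),
$$
\Delta_2<\Delta_1<\tau,\qquad \Delta_1\asymp\Delta_2\asymp\sqrt\epsilon\,\tau,\qquad \Delta_3\asymp\epsilon\sqrt{d/\ell}.
$$

Throughout, $\xi\in(0,1)$ is fixed, and $C$ denotes constants that do not depend on $d$. We use three standard Gaussian facts (Boucheron et al., 2013; Vershynin, 2018). Here $G$ is a standard normal vector.

1. $\mathbb E\|Z^\top Z-dI\|\le C(\sqrt{nd}+n)$.
2. A 1-Lipschitz function of $G$ exceeds its median by more than $r$ with probability at most $e^{-r^2/2}$.
3. $\operatorname{Var}F(G)\le\mathbb E\|\nabla F(G)\|^2$ for smooth $F$ (the Poincaré inequality).

### 2.4. Notation guide

| Symbol | Meaning |
|---|---|
| $J_i,\ S,\ O$ | Indices of class $i$, of inliers, and of outliers |
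| $c$ | Class of the new observation |
| $\Delta,\ \Delta_0,\ \widehat\Delta$ | True, guaranteed, and estimated squared distance |
| $w$ | Weights returned by the filter |
| $W_i,\ s_i,\ o_i$ | Total, inlier, and outlier weight in class $i$ |
| $h$ | Vector describing the position of $\mu_c$ relative to the sample |
| $r_j(x)$ | Score of $x$ against training point $j$ |
| $\eta,\ M$ | Prior variances in the lower bounds |
| $\phi,\ \Phi$ | Standard normal density and distribution function |

## 3. Filtering and geometric representation

Assume (A1)–(A2) in this section and the next. For $c\in\{1,2\}$, define a symmetric matrix $R_c$ by
$$
y^\top R_cy=\Big\|\sum_jy_j(x_j-\mu_c)\Big\|^2-d\|y\|^2-\frac\Delta4(t^\top y-\sigma_c\mathbf 1^\top y)^2 .
$$
If $y$ is supported on $S$, the vector inside the norm is $Zy+\frac12(t^\top y-\sigma_c\mathbf 1^\top y)\mu$. For such $y$,
$$
|y^\top R_cy|\le\gamma\|y\|^2,\qquad \gamma=\|Z^\top Z-dI\|+2\sqrt n\,\|Z^\top\mu\|.\tag{3.1}
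$$
Let $\zeta=\{(1+\sqrt\tau)/\Delta_0\}^{1/8}$, which tends to zero. Since $\mathbb E\gamma\le Cn(\sqrt\tau+1+\sqrt\Delta)$, the event
$$
\mathcal E=\{\gamma\le\zeta^3n\Delta\}
$$
has probability at least $1-C\zeta$. It depends only on the clean sample.

If $\mathbf 1^\top y=0$, then $\mu_c$ cancels and $y^\top R_cy=Q_\Delta(y)$, where
$$
Q_D(y)=\|Xy\|^2-d\|y\|^2-\frac D4(t^\top y)^2 .
$$

### 3.1. The filter

For weights $w\in[0,1]^{2n}$, we consider only vectors $y$ supported on $\{j:w_j>0\}$ and write $\|y\|_w^2=\sum_jy_j^2/w_j\ge\|y\|^2$. We also write $w(A)=\sum_{j\in A}w_j$.

The procedure $\mathrm{Filter}(D,\lambda)$ starts from $w=\mathbf 1$. It stops if $|Q_D(y)|\le\lambda\|y\|_w^2$ whenever $\mathbf 1^\top y=0$. Otherwise, it takes a maximizer $y$ of $|Q_D|$ subject to $\mathbf 1^\top y=0$ and $\|y\|_w=1$, and sets $p_j=y_j^2/w_j$. It subtracts from $w$ the largest multiple of $p$ that keeps $w$ nonnegative, and repeats. Each step zeroes a weight, so there are at most $2n$ steps.

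**Lemma 3.1.** *If $\gamma+n|D-\Delta|/2\le\lambda/30$, the output satisfies*
$$
\sum_{j\in S}(1-w_j)\le\frac65\sum_{j\in O}(1-w_j)\le2.4\,m.\tag{3.2}
$$

*Proof.* Suppose that (3.2) holds before a step. Then $w(O)/w(S)\le0.1/1.78<0.06$. The maximizer $y$ is an eigenvector of $Q_D$ on the zero-sum vectors, and its eigenvalue has the largest modulus, say $\lambda'>\lambda$. For every zero-sum $u$ supported on $S$ with $\|u\|_w=1$, (3.1) gives
$$
\lambda/30\ge|Q_D(u)|\ge\lambda'\big(2\langle u,y\rangle_w^2-1\big).
$$
So the projection of $y$ on the span of these $u$ has squared norm at most $31/60$. That squared norm is
$$
p(S)-\frac{(\sum_{j\in S}y_j)^2}{w(S)}\ge1-p(O)\Big(1+\frac{w(O)}{w(S)}\Big),
$$
by $\sum_Sy_j=-\sum_Oy_j$ and Cauchy–Schwarz. Hence $p(O)\ge(29/60)/1.06>5/11$. Thus $p(S)\le\frac65p(O)$, and the step preserves (3.2). ∎

Let $\widehat\Delta$ be the first value $D=\Delta_0(1+\zeta^3)^k$, $k=0,1,\dots$, for which $\mathrm{Filter}(D,\zeta^2nD)$ removes total weight at most $4.4m$. From now on, $w$ is the output of $\mathrm{Filter}(\widehat\Delta,\zeta n\widehat\Delta)$. If this or a later construction is undefined, our classifiers use a fixed hyperplane.

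**Lemma 3.2.** *On $\mathcal E$, for large $d$, we have $|\widehat\Delta-\Delta|\le9\zeta^2\Delta$, the weights satisfy (3.2), and $|Q_\Delta(y)|\le2\zeta n\Delta\|y\|_w^2$ whenever $\mathbf 1^\top y=0$.*

*Proof.* By Lemma 3.1, the first grid point that is at least $\Delta$ would be accepted. Hence $\widehat\Delta\le2\Delta$.

In the accepted run, each class keeps inlier weight at least $n-5.4m\ge0.73n$. Normalize the inlier weights of each class to sum to one, and let $y$ be the difference of the two resulting vectors. Then $\mathbf 1^\top y=0$, $|t^\top y|=2$, and the squared weighted norm of $y$ is at most $3/n$. Therefore
$$
|\widehat\Delta-\Delta|=|Q_\Delta(y)-Q_{\widehat\Delta}(y)|\le3(\gamma+\zeta^2n\widehat\Delta)/n\le9\zeta^2\Delta .
$$
Lemma 3.1 now applies to the final run, and the stopping rule gives the last claim. ∎

In all upper bounds we work on $\mathcal E$ with $d$ large. The estimates are uniform in the means and the mechanism.

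Put $W_i=w(J_i)$, $s_i=w(S\cap J_i)$ and $o_i=w(O\cap J_i)$. By (3.2), $s_i\ge0.83n$. For any array $(v_j)$, let $\bar v_i=W_i^{-1}\sum_{j\in J_i}w_jv_j$. Finally, put
$$
\widehat\mu_i=\bar x_i,\qquad a_j=\frac{w_j}{2W_i}\quad(j\in J_i),\qquad \widehat\mu=Xa=\frac{\widehat\mu_1+\widehat\mu_2}2 .
$$

### 3.2. The representation

**Lemma 3.3 (Geometry with arbitrary outliers).** *For each $c$ there is $h\in\mathbb R^{2n}$, with $h_j=\sigma_c\Delta t_j/4$ for $j\in S$, such that for all $y$*
$$
\Big\|\sum_jy_j(x_j-\mu_c)\Big\|^2=d\|y\|^2+\frac\Delta4\big\{(t^\top y)^2+(\mathbf 1^\top y)^2\big\}-2(\mathbf 1^\top y)(h^\top y)+\mathrm{Rem}(y),\tag{3.3}
$$
*where $|\mathrm{Rem}(y)|\le C_0\zeta n\Delta\|y\|_w^2$ for an absolute constant $C_0$.*

*Proof.* Let $u_j=w_j/w(S)$ on $S$ and $u_j=0$ on $O$, and put $y^0=y-(\mathbf 1^\top y)u$. Then $\|u\|_w^2\le1/n$, $|\mathbf 1^\top y|\le\sqrt{2n}\|y\|_w$ and $\|y^0\|_w\le3\|y\|_w$. Since $\mathbf 1^\top y^0=0$,
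$$
y^\top R_cy=Q_\Delta(y^0)+2(\mathbf 1^\top y)\,u^\top R_cy-(\mathbf 1^\top y)^2u^\top R_cu .
$$
The first and last terms are $O(\zeta n\Delta\|y\|_w^2)$, by Lemma 3.2 and (3.1). Let $\beta$ equal $R_cu$ on $O$ and zero on $S$. By (3.1), $|u^\top R_cy-\beta^\top y|\le\gamma\|y\|_w/\sqrt n$. Take $h=\sigma_c\Delta t/4-\beta$. ∎

The term containing $h$ vanishes when $\mathbf 1^\top y=0$, so it does not affect distances between training points. A new observation does reveal $h$, with noise. Define the *scores*
$$
r_j(x)=(x_j-\widehat\mu)^\top(x-\widehat\mu)+d\,a_j .
$$

**Lemma 3.4 (Scores).** *There are $b\in\mathbb R$ and $\nu\in\mathbb R^{2n}$ such that, for all $z\in\mathbb R^d$,*
$$
r_j(\mu_c+z)=b+h_j+\nu_j+(x_j-\widehat\mu)^\top z,\qquad \sum_jw_j\nu_j^2\le C\zeta^2n\Delta^2.\tag{3.4}
$$
*Moreover,*
$$
\Big\|\sum_jy_j(x_j-\widehat\mu)\Big\|^2\le C(d+n\Delta)\|y\|_w^2.\tag{3.5}
$$

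*Proof.* We have $\mathbf 1^\top a=1$, $t^\top a=0$ and $\|a\|_w^2\le1/n$. Polarizing (3.3) gives
$$
\sum_jy_j(x_j-\mu_c)^\top(\widehat\mu-\mu_c)=d\,a^\top y-h^\top y+\Big(\frac\Delta4-h^\top a\Big)\mathbf 1^\top y+O\big(\zeta\sqrt n\,\Delta\|y\|_w\big).
$$
Also, $r_j(\mu_c)=\|\widehat\mu-\mu_c\|^2-(x_j-\mu_c)^\top(\widehat\mu-\mu_c)+da_j$. With $b=\|\widehat\mu-\mu_c\|^2-\Delta/4+h^\top a$, the remainder $\nu$ therefore satisfies $|\nu^\top y|\le C\zeta\sqrt n\,\Delta\|y\|_w$. Taking $y_j=w_j\nu_j$ proves (3.4). For (3.5), apply (3.3) to $y-(\mathbf 1^\top y)a$. ∎

## 4. The reduced problem

Put $d'=d+C_0\zeta n\Delta$ and
$$
q_i=\frac1{d'}\sum_{j\in J_i}w_j(h_j-\bar h_i)^2,\qquad \tau_i=\frac{d'}{W_i},\qquad \rho_i=d'\Big(\frac1{s_i}-\frac1{W_i}\Big).
$$
Exchanging the classes exchanges $c=1$ and $c=2$, so it suffices to treat $c=2$.

**Lemma 4.1 (Reduction).** *Let $c=2$, $u_1=\Delta/4+\bar h_1$ and $u_2=\Delta/4-\bar h_2$. Then*
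$$
u_i^2\le\rho_iq_i\quad(i=1,2),\qquad q_1+q_2+u_1-u_2\le\frac{\Delta+\tau_1+\tau_2}4.\tag{4.1}
$$

*Proof.* On $J_i$, the difference $h_j-\sigma_i\Delta/4$ vanishes outside $O$. Cauchy–Schwarz gives $W_i^2u_i^2\le o_i(d'q_i+W_iu_i^2)$, which is the first inequality.

For the second, take $y_j=a_j+w_j(h_j-\bar h_i)/d'$ for $j\in J_i$. Then $\mathbf 1^\top y=1$, $t^\top y=0$, and
$$
d'\|y\|_w^2=\frac{\tau_1+\tau_2}4+q_1+q_2,\qquad h^\top y=\frac{u_1-u_2}2+q_1+q_2 .
$$
Insert these in $0\le d'\|y\|_w^2+\Delta/4-2h^\top y$, which follows from (3.3). ∎

**Proposition 4.2.** *Let $\kappa_1=0$ and $\kappa_2=(2\rho/\Delta_2)^2$. For $k\in\{1,2\}$ and $\Delta\ge\Delta_k$,*
$$
\sigma_c\big\{\bar h_2-\bar h_1+\kappa_k(q_2-q_1)\big\}\ge\frac{\Delta-\Delta_k}4-C\zeta\Delta .
$$

*Proof.* Let $c=2$ and $\Lambda=2\rho/\Delta_k$. By (2.1), $\Lambda^2\le\omega$, so $\Lambda<0.23$. Note that $\kappa_k$ is $0$ or $\Lambda^2$, and that $\bar h_2-\bar h_1=\Delta/2-u_1-u_2$. Attach the multiplier $\Lambda$ to the last inequality in (4.1). The left side of the claim is then at least
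$$
\frac{2-\Lambda}4\Delta-\frac\Lambda4(\tau_1+\tau_2)+\sum_i\big\{(\Lambda+\sigma_i\kappa_k)q_i-(1+\sigma_i\Lambda)u_i\big\}.
$$
Use $u_i\le\sqrt{\rho_iq_i}$ and minimize over $q_i$. With $A_i=(1+\sigma_i\Lambda)^{3-k}$, this gives the lower bound
$$
\frac{2-\Lambda}4\Delta-\frac{d'}{4\Lambda}\sum_i\psi_i(s_i,o_i),\qquad
\psi_i(s,o)=\frac{\Lambda^2}{s+o}+A_i\Big(\frac1s-\frac1{s+o}\Big).\tag{4.2}
$$

We show that filtering cannot increase the sum. For $0.83n\le s\le n-m$ and $0\le o\le m$,
$$
\partial_o\psi_i=\frac{A_i-\Lambda^2}{(s+o)^2}\ge\frac{1-2\Lambda}{n^2}\ge\frac{0.54}{n^2},\qquad
|\partial_s\psi_i|\le\frac{\Lambda^2}{s^2}+\frac{2A_im}{s^3}\le\frac{0.35}{n^2}.
$$
Since $\frac65\cdot0.35<0.54$, (3.2) yields
$$
d\sum_i\psi_i(s_i,o_i)\le d\sum_i\psi_i(n-m,m)=2\Lambda^2\tau+(A_1+A_2)\rho=\Lambda(2-\Lambda)\Delta_k,
$$
where the last equality is (2.1). Hence the bound in (4.2) is at least $\frac{2-\Lambda}4(\Delta-\Delta_kd'/d)$. Finally, $\Delta_kd'/d\le\Delta_k+C_0\zeta\Delta$, because $\Delta_k\le d/n$. ∎

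## 5. Invisible outliers

The lower bounds use a Gaussian prior. Let $\mu_i=\mu_*+\sigma_i\mu/2$, where $\mu_*\sim N(0,MI_d)$ and $\mu\sim N(0,\eta I_d)$ are independent, and
$$
\eta=(1+\xi/2)\Delta_0/d .
$$
Then $\mathbb P(\Delta<\Delta_0)\to0$. So, for any mechanism and either $c$, the prior average of $e(c)$ is a lower bound for the risk, up to $o(1)$.

Under the prior, the rows of the clean data matrix are independent $N(0,K)$ vectors, where
$$
K=I+M\mathbf 1\mathbf 1^\top+\frac\eta4tt^\top .
$$
The covariance of a row with the corresponding coordinate of $\mu_c$ is $M\mathbf 1+\sigma_c\eta t/4$. For $h\in\mathbb R^{2n}$, which now plays the role of the earlier $h/d$, put
$$
O_c(h)=\{j:h_j\ne\sigma_c\eta t_j/4\},\qquad
V_M(h)=M+\frac\eta4-(M\mathbf 1+h)^\top K^{-1}(M\mathbf 1+h).
$$

**Lemma 5.1.** *Let $V_M(h)>0$ and $O\supset O_c(h)$. There is a mechanism that alters only the points in $O$, under which $X$ has the same marginal law as the clean sample and*
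$$
\mu_c\mid X\sim N\big(XK^{-1}(M\mathbf 1+h),\,V_M(h)I_d\big).
$$

*Proof.* Let $(X',\mu')$ have independent centered Gaussian rows with covariance
$$
\begin{pmatrix}K&M\mathbf 1+h\\(M\mathbf 1+h)^\top&M+\eta/4\end{pmatrix}.
$$
This matrix is positive definite, because its Schur complement is $V_M(h)$. The pair $(X'_S,\mu')$ has the same law as the clean pair $(X_S,\mu_c)$. Draw $X_O$ from the conditional law of $X'_O$ given $(X'_S,\mu')=(X_S,\mu_c)$. Then $(X,\mu_c)$ has the law of $(X',\mu')$. ∎

The matrix $K$ has eigenvalue $1+2nM$ on $\mathbf 1$, eigenvalue $1+n\eta/2$ on $t$, and eigenvalue $1$ on their orthogonal complement. With $\bar h=\mathbf 1^\top h/(2n)$, it follows that
$$
V(h):=\lim_{M\to\infty}V_M(h)=\frac1{2n}+\frac\eta4-2\bar h-\|h-\bar h\mathbf 1\|^2+\frac{n\eta}{2+n\eta}\,\frac{(t^\top h)^2}{2n}.\tag{5.1}
$$

Put $b_1=-\omega/(2n)$, $b_2=0$, and
$$
B_k(\eta)=\frac1{2n}+\frac\eta4-2b_k-\frac{2n}\omega\Big(\frac{\eta^2}{16}+b_k^2\Big).
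$$
This function is concave, $B_k(0)\ge1/(2n)$, and $B_k(\Delta_k/d)=0$ by (2.1). If $\Delta_0\le(1-\xi)\Delta_k$, then $\eta d\le(1-\xi/2)\Delta_k$, and therefore
$$
B_k(\eta)\ge\frac\xi{4n}.\tag{5.2}
$$

## 6. Linear classifiers: the exact threshold

Define the affine function
$$
T_1(x)=\bar r_2(x)-\bar r_1(x).
$$
It is a weighted form of the bias-corrected distance-based discriminant of Chan and Hall (2009) and Aoshima and Yata (2014).

**Theorem 6.1 (Exact threshold for hyperplanes).** *Assume (A1).*

*(i) If (A2) holds and $\Delta_0\ge(1+\xi)\Delta_1$, the risk of the sign of $T_1$ tends to zero. Hence $\mathcal R_{\rm lin}\to0$.*

*(ii) If $\Delta_0\le(1-\xi)\Delta_1$, then*
$$
\mathcal R_{\rm lin}\ge\sup_{r>0}\big\{\Phi(-2r)-3ne^{-(n-m)r^2/2}\big\}-o(1).
$$
*The supremum always exceeds $1/100$, and it tends to $1/2$ if $n\to\infty$.*

*Proof.* (i) Let $x_0=\mu_c+z$. By (3.4),
$$
T_1(x_0)=\bar h_2-\bar h_1+O(\zeta\Delta)+(\widehat\mu_2-\widehat\mu_1)^\top z.\tag{6.1}
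$$
By (3.5), the last term has conditional variance at most $C(\tau+\Delta)=o(\Delta^2)$. Proposition 4.2 gives $\sigma_cT_1(x_0)\ge\xi\Delta/8-o_P(\Delta)$.

(ii) We first construct mechanisms whose posterior means no hyperplane can separate. Fix $c$ and put
$$
g_j=\sigma_c\eta t_j/4-b_1,\qquad\text{so that}\qquad \|g\|^2=2n(\eta^2/16+b_1^2).\tag{6.2}
$$
Order each class cyclically. For $l=1,\dots,n$, let $O^l$ consist of the $m$ consecutive indices starting at position $l$ in each class, and let $S^l$ be its complement. Define
$$
h^l_j=b_1+g_j\quad(j\in S^l),\qquad h^l_j=b_1-g_j/\omega\quad(j\in O^l).
$$
Both class averages of $h^l$ equal $b_1$, and $\|h^l-b_1\mathbf 1\|^2=\|g\|^2/\omega$. Thus $V(h^l)=B_1(\eta)>0$. Choose $M$ so large that Lemma 5.1 applies to every $h^l$, for both values of $c$.

The average of $h^l$ over $l$ is $b_1\mathbf 1$, which does not depend on $c$. Given a linear classifier, put $U=f_X\big((M+b_1)XK^{-1}\mathbf 1\big)$. Since $f_X$ is affine, at least one of the events
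$$
\mathcal A_l=\big\{\sigma_cf_X\big(XK^{-1}(M\mathbf 1+h^l)\big)\le\sigma_cU\big\}
$$
occurs for every $X$.

We now let the mechanism choose $l$ after seeing the sample. Define
$$
F_l=\operatorname*{ess\,inf}_{X_{O^l}}\ \sigma_cf_X(\mu_c),
$$
where $X_{S^l}$ and $\mu_c$ are fixed and the essential infimum refers to Lebesgue measure. As a function of $\mu_c$, this is either 1-Lipschitz or identically $-\infty$. Given $X_{S^l}$, the vector $\mu_c$ is Gaussian with covariance at most $I_d/(n-m)$. Let $F_l^{\rm med}$ be the conditional median of $F_l$ given $X_{S^l}$. Each of the events $\{F_l<F_l^{\rm med}-r\}$ and $\{F_l>F_l^{\rm med}+r\}$ has probability at most $p=e^{-(n-m)r^2/2}$. This holds both for clean data and under the $l$th mechanism.

Under the $l$th mechanism, $(X,\mu_c)$ has a density, so $F_l\le\sigma_cf_X(\mu_c)$ almost surely. Given any $X$ in $\mathcal A_l$, the right side is at most $\sigma_cU$ with probability at least $1/2$. Hence
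$$
\mathbb P\big(\mathcal A_l\cap\{F_l^{\rm med}>\sigma_cU+r\}\big)\le2p .
$$
This event depends only on $X$, so by Lemma 5.1 the bound also holds for clean data. For clean data we conclude that
$$
\mathbb P\big(\min_lF_l\le\sigma_cU+2r\big)\ge1-3np .
$$

Fix $r'>r$. On the last event, the mechanism picks a minimizing $l$ and redraws $X_{O^l}$ from a Gaussian law until $\sigma_cf_X(\mu_c)<\sigma_cU+2r'$. Here $U$ keeps its value from the clean sample. The prior average of $e(c)$ is then at least $\mathbb E\Phi(-\sigma_cU-2r')-3np$.

Average over $c$, use $\Phi(u-2r')+\Phi(-u-2r')\ge2\Phi(-2r')$, and let $r'\downarrow r$. This proves the bound. For the last sentence of the theorem, take $r=1$, using $n\ge20$, and then $r=n^{-1/4}$. ∎

**Remark 6.2.** For fixed $n$, randomizing the hyperplane does not restore consistency. The $2n$ mechanisms from Lemma 5.1 share one value of $V_M$. For every $X$, every hyperplane and each $c$, one of them has conditional error at least $\Phi(-\sigma_cU/\sqrt{1+V_M})$. These two bounds sum to one, so the risk is at least $1/(2n)-o(1)$.

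## 7. Unrestricted classifiers: consistency

The statistic $T_1$ uses only the class means of the scores. Their variances and characteristic functions contain more information.

**Theorem 7.1.** *Under (A1)–(A2), $\mathcal R\to0$ in each of the following cases:*

*(i) $d/n^{3/2}\to\infty$ and $\Delta_0\ge(1+\xi)\Delta_2$;*

*(ii) $\Delta_0\ge(1+\xi)\Delta_3$.*

*Proof.* If $\widehat\Delta\ge2\Delta_1$, use $T_1$. In that case $\Delta\ge1.5\Delta_1$, and the proof of Theorem 6.1(i) applies. Otherwise $\Delta\le3\tau$, which we now assume. Write $x_0=\mu_c+z$ and condition on the training sample.

(i) Use the sign of $T_2=T_1+\kappa_2(\widehat q_2-\widehat q_1)$, where
$$
\widehat q_i(x)=\frac1d\sum_{j\in J_i}w_j\big[\{r_j(x)-\bar r_i(x)\}^2-\|x_j-\widehat\mu_i\|^2\big].
$$
By (4.1), $q_1+q_2\le C\tau+C\sqrt{\tau(q_1+q_2)}$, so $q_1+q_2\le C\tau$.

Let $H$ have rows $\sqrt{w_j}(x_j-\widehat\mu_i)^\top$, $j\in J_i$. By (3.5), $\|H\|^2\le Cd$. By (3.4),
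$$
d\,\widehat q_i(x_0)=\|v+Hz\|^2-\operatorname{tr}(H^\top H)
$$
for a vector $v$ with $\|v\|=\sqrt{d'q_i}+O(\zeta\sqrt n\,\Delta)$. This expression has mean $\|v\|^2$ and variance at most $C(d\|v\|^2+nd^2)$. Therefore
$$
\widehat q_i(x_0)=q_i+O(\zeta\Delta)+O_P(\sqrt\tau+\sqrt n).
$$
Now $\sqrt\tau=o(\Delta)$, and $\kappa_2\sqrt n\le\omega\sqrt n=o(\Delta_2)$ because $\Delta_2\ge\omega d/n$. By (6.1) and Proposition 4.2, $\sigma_cT_2(x_0)\ge\xi\Delta/8-o_P(\Delta)$.

(ii) Put $J_i'=\{j\in J_i:w_j\ge\sqrt\zeta\}$, $v_j=\|x_j-\widehat\mu\|^2$ and $\alpha=(4+2\xi)\arcsin(\omega)/\widehat\Delta$. Use the sign of
$$
T_3=\operatorname{Im}(\varphi_2\overline{\varphi_1}),\qquad
\varphi_i=\frac1n\sum_{j\in J_i'}w_j\exp\Big\{\mathrm i\alpha r_j(x_0)+\frac{\alpha^2v_j}2\Big\}.
$$
Let $s_i'$ and $o_i'$ be the inlier and outlier weights in $J_i'$. By (3.4) and $\alpha\Delta\le C\epsilon$,
$$
\mathbb E\varphi_i=\frac1n\,e^{\mathrm i\alpha(b+\sigma_c\sigma_i\Delta/4)}(s_i'+\vartheta_i)+O(\zeta\epsilon),\qquad |\vartheta_i|\le o_i'.\tag{7.1}
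$$

Discarding the weights below $\sqrt\zeta$ multiplies the lost inlier weight by at most $(1-\sqrt\zeta)^{-1}$. So the lost inlier weight is at most twice the lost outlier weight, and $s_i'\ge0.75n$. For $0.75n\le s\le n$ and $0\le o\le m$, the function $\arcsin(o/s)$ has $o$-derivative at least $1/n$ and $s$-derivative at most $0.1/n$ in modulus. Hence
$$
\sum_i|\arg(s_i'+\vartheta_i)|\le\sum_i\arcsin(o_i'/s_i')\le2\arcsin\omega.\tag{7.2}
$$

It remains to bound the variance. Applying (3.3) to the $j$th coordinate vector minus $a$ gives $v_j\le d(1+C/n+C\sqrt\zeta)$ for $j\in J_i'$. Put $u=\alpha^2d$ and $\Gamma=\Delta^2/\tau$. Then $\Gamma\to\infty$ and $u\asymp n\epsilon^2/\Gamma$. Since $\widehat\Delta\ge(1+\xi)\Delta_3$, we also have $(1+\xi/2)u\le\ell\le n$. The Poincaré inequality and (3.5) give
$$
\operatorname{Var}\varphi_i\le C\frac un\exp\{u(1+C/n+C\sqrt\zeta)\}\le C\epsilon^2\,\Gamma^{-1}e^{(1+\xi/4)u}.
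$$
Moreover, $e^{(1+\xi/2)u}\le e+n\epsilon^2\le C(1+u)\Gamma$, so $e^{(1+\xi/3)u}\le C\Gamma$. It follows that $\operatorname{Var}\varphi_i=o(\epsilon^2)$.

The main term in (7.1) has modulus at least $0.7$, and $\alpha\Delta/2=(2+\xi+o(1))\arcsin\omega$. By (7.2), $\sigma_c\arg(\varphi_2\overline{\varphi_1})$ lies within $o_P(\epsilon)$ of the interval $[\xi\arcsin\omega,(4+\xi)\arcsin\omega]$. Thus $\sigma_cT_3>0$ with probability tending to one. ∎

**Corollary 7.2 (Fixed sample sizes).** *Let $n$ and $m$ be fixed and satisfy (A1). Then $\mathcal R\to0$ whenever $\Delta_0/\sqrt d\to\infty$. In contrast, no linear classifier has vanishing risk if*
$$
\limsup\frac{\Delta_0}d<\frac{\omega+\sqrt{4\omega+5\omega^2}}n,
$$
*and this constant is best possible. For $n=20$ and $m=1$ it equals $1/38$.*

**Remark 7.3.** More generally, $m=O(\sqrt n)$ outliers are harmless for unrestricted classifiers, since then $\Delta_3=O(\sqrt\tau)$. For fixed $n$ a simpler rule suffices, and it works for all $m<n/2$. Uniformly over the inliers,
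$$
\|x_0-x_j\|^2=2d+\Delta\,1\{j\notin J_c\}+O_P(\sqrt d+\sqrt\Delta).
$$
So one may choose the class with the smaller median distance to $x_0$.

## 8. Unrestricted classifiers: breakdown

### 8.1. Reduction to one-dimensional mixtures

We now choose the vector $h$ of Lemma 5.1 at random.

**Lemma 8.1.** *Let $d/n\to\infty$. Suppose that random vectors $h^{(1)},h^{(2)}\in\mathbb R^{2n}$ have the following properties.*

*(a) For each $c$, with probability tending to one, $V(h^{(c)})>0$ and $O_c(h^{(c)})$ has at most $m$ elements in each class.*

*(b) For one nonrandom $V_0\ge0$ and both $c$, $V(h^{(c)})=V_0+o_P(d^{-1/2})$.*

*(c) For some fixed $A>1$, the total variation distance between the laws of $A\sqrt d\,h^{(1)}+G$ and $A\sqrt d\,h^{(2)}+G$ tends to zero, where $G\sim N(0,I_{2n})$ is independent.*

*Then $\mathcal R\to1/2$.*

*Proof.* Choose $M=M(d)$ so large that (a) and (b) hold with $V_M$ in place of $V$. For class $c$, draw $h=h^{(c)}$ independently of everything else. Apply Lemma 5.1 if the event in (a) occurs, and otherwise change nothing. Then $X$ is independent of $h$, and on that event
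$$
x_0\mid X,h\sim N\big(XK^{-1}(M\mathbf 1+h),\,\{1+V_M(h)\}I_d\big).
$$
By Pinsker's inequality, replacing $V_M(h)$ by $V_0$ changes this law by at most $\sqrt d\,|V_M(h)-V_0|$ in total variation. At a total cost of $o(1)$, we may therefore use the displayed law with $V_0$ for every $h$.

Put $H=XK^{-1}/(A\sqrt d)$. Since $K\succeq I$ and $d/n\to\infty$, we have $\|H\|\le1$ with probability tending to one. For such $X$, the observation $x_0$ has the law of
$$
MXK^{-1}\mathbf 1+H(A\sqrt d\,h+G)+\{(1+V_0)I_d-HH^\top\}^{1/2}G',
$$
with $G'$ an independent standard normal vector. By (c), the two joint laws of $(X,x_0)$ are at total variation distance $o(1)$. Hence the prior averages of $e(1)$ and $e(2)$, each under its own mechanism, sum to at least $1-o(1)$. ∎

Let $P_p$ be the law that puts mass $1-p$ at $1$ and mass $p$ at $-(1-p)/p$. It has mean zero and variance $(1-p)/p$. For $\theta\sim P$ and an independent $G\sim N(0,1)$, let $\chi^2(P,\lambda)$ be the $\chi^2$-divergence between the laws of $\lambda\theta+G$ and $-\lambda\theta+G$. By Jensen's inequality,
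$$
\mathbb E\phi(x-Y)\ge\phi(x)/2\qquad\text{if }\mathbb EY=0\text{ and }|Y|\le1.\tag{8.1}
$$

**Lemma 8.2 (Mixing laws).**

*(a) Let $0<p\le1/2$, $0<\delta<1$ and $0<\lambda\le\delta p$. There is a law $P$ such that, with an absolute constant $C_1$,*
$$
P(\theta\ne1)\le(1+C_1\delta)p,\qquad \mathbb E\theta^2\le(1+C_1\delta)\frac{1-p}p,\qquad \mathbb E\theta^4\le\frac{C_1}{\delta p^3},
$$
$$
\chi^2(P,\lambda)\le C_1p^2\exp\Big(-\frac{\delta^2p^2}{72\lambda^2}\Big).
$$

*(b) Let $0<\epsilon_0\le1/20$, $\omega_0=\epsilon_0/(1-\epsilon_0)$ and $0<L<\arcsin\omega_0$. There is a law $P$ with $P(\theta\ne1)<\epsilon_0$, $\mathbb E\theta^4<\infty$, and*
$$
\chi^2(P,\lambda)\le C\lambda^{-10}e^{-L^2/\lambda^2}\qquad(0<\lambda\le1),
$$
*where $C$ depends only on $\epsilon_0$ and $L$.*

*Proof.* (a) Put $L=\delta p/\lambda\ge1$, and let $Y/\lambda\sim P_p$. Then
$$
\mathbb EY=0,\qquad |Y|\le\delta/L,\qquad \mathbb E|Y|\le2p,\qquad \mathbb E|Y|^3\le2p(\delta/L)^3 .
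$$
Fix a real even Schwartz function $\Psi$ whose Fourier transform lies in $[0,1]$ and equals $1$ on $[-1,1]$. Put
$$
\Psi_L(x)=L\Psi(Lx)e^{-4x^2},\qquad f(x)=\mathbb E\{\Psi_L(x+Y)-\Psi_L(x-Y)\}.
$$
The function $f$ is odd. In its Taylor expansion in $Y$, the terms of order at most two vanish. Hence
$$
|f(x)|\le Cp\delta^3L(1+L|x|)^{-6}e^{-2x^2},\tag{8.2}
$$
and $\int|x|^k|f|\le Cp\delta^3L^{-k}$ for $0\le k\le4$.

Define $P$ by letting the law of $\lambda\theta$ be proportional to $\mathrm{Law}(Y)+f_+(x)\,dx$. The first three claims follow.

Since $f$ is odd, the two densities in $\chi^2(P,\lambda)$ differ, up to the normalizing factor, by
$$
D=\{\mathrm{Law}(Y)-\mathrm{Law}(-Y)+f\}*\phi,\qquad
\widehat D(u)=2\mathrm i\,\mathbb E\sin(uY)\,\{1-\widehat{\Psi_L}(u)\}\,e^{-u^2/2}.
$$
We have $\widehat{\Psi_L}(u)=\mathbb E\widehat\Psi\big((u+\sqrt8\,G)/L\big)$, so $0\le1-\widehat{\Psi_L}(u)\le\mathbb P(|u+\sqrt8\,G|>L)$. With $G'$ an independent copy of $G$, Fourier inversion and Cauchy–Schwarz give
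$$
\|D\|_\infty\le Cp\,\mathbb E\big[|G'|\,1\{|G'+\sqrt8\,G|>L\}\big]\le Cp\,e^{-L^2/36}.
$$
We also have $|D(x)|\le Cp\,e^{-2x^2/5}$. For the part involving $Y$ this follows from the mean value theorem. For $f*\phi$ it follows from (8.2) and $2v^2+(x-v)^2/2\ge2x^2/5$.

Multiplying the two bounds with exponents $1/2$ and $3/2$ gives $D(x)^2\le Cp^2e^{-L^2/72}e^{-3x^2/5}$. By (8.1), both densities are at least $\phi/C$. Integrating $D^2/\phi$ proves the last claim.

(b) We use a classical interpolation formula for band-limited functions (Boas, 1954, Chapter 11). Choose $L'\in(L,\arcsin\omega_0)$ and put $\beta_k=(k+\frac12)\pi$. Expansion in the orthogonal basis $\{\sin(\beta_ku)\}_{k\ge0}$ of $L^2[0,1]$ gives the uniformly convergent series
$$
\sin(L'u)=\sum_{k\ge0}(-1)^kp_k\sin(\beta_ku)\quad(|u|\le1),\qquad p_k=\frac{2L'\cos L'}{\beta_k^2-L'^2}>0 .
$$
Setting $u=1$ shows that $\sum_kp_k=\sin L'<\omega_0$. Consider the measure with mass $1$ at $1$ and mass $p_k$ at $(-1)^{k+1}\beta_k/L'$. By the series, its Fourier transform is real on $[-L',L']$.

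Multiply this measure by $\{\sin(\delta x)/(\delta x)\}^4$. This makes the fourth moment finite and averages the Fourier transform over shifts of size at most $4\delta$. Then add the even density $\delta(1+|x|)^{-6}$ and normalize to obtain $P$. For small $\delta$, the transform $\widehat P$ is real on $[-L,L]$. Also $P(\theta=1)>1-\epsilon_0$, since this mass tends to $1/(1+\sin L')$ as $\delta\to0$.

For $\lambda\le1$, both densities in $\chi^2(P,\lambda)$ are at least $\lambda^5(1+|x|)^{-6}/C$. Their difference $D$ has transform $2\mathrm i\operatorname{Im}\widehat P(\lambda u)e^{-u^2/2}$, which vanishes for $|u|\le L/\lambda$. This transform and its first three derivatives are bounded by $C(1+|u|)^3e^{-u^2/2}$. By Plancherel's theorem,
$$
\chi^2(P,\lambda)\le C\lambda^{-5}\int(1+x^6)D(x)^2\,dx\le C\lambda^{-5}\int_{L/\lambda}^\infty(1+u)^6e^{-u^2}du\le C\lambda^{-10}e^{-L^2/\lambda^2}.\qquad∎
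$$

### 8.2. The three phases

**Theorem 8.3.** *Under (A1)–(A2), $\mathcal R\to1/2$ in each of the following cases:*

*(i) $d/n^{3/2}\to0$ and $\Delta_0\le(1-\xi)\Delta_1$;*

*(ii) $\Delta_0\le\min\{(1-\xi)\Delta_2,\ \Delta_3/C_\xi\}$, where $C_\xi\ge1$ depends only on $\xi$;*

*(iii) $\epsilon\to\epsilon_0>0$, $d\log n/n^2\to\infty$ and $\Delta_0\le(1-\xi)\Delta_3$.*

*Proof.* We check the conditions of Lemma 8.1. Below, $\delta>0$ is small and depends only on $\xi$. The constants that multiply $\delta$ are absolute.

*Case (i).* By (A2) and $\Delta_0\le C\sqrt\epsilon\,\tau$, we have $\epsilon d/n\to\infty$. Together with $d=o(n^{3/2})$, this gives $m\to\infty$ and $d/(\epsilon n^2)\to0$.

Take $g$ from (6.2), so that $|g_j|\le C\sqrt\epsilon/n$. Let $h_j^{(c)}=b_1+g_j\theta_j$, where the $\theta_j$ are independent with law $P_p$ and $p=(1-\delta)\epsilon$. Since $m\to\infty$, the bound on the size of $O_c(h^{(c)})$ holds with probability tending to one.

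The sum $\sum_jg_j^2\theta_j^2$ has mean at most $\|g\|^2/\omega+C\delta/n$ and variance at most $C/(n^2m)$. Also, $\bar h-b_1$ has mean zero and variance at most $C/n^3$. By (5.1),
$$
V(h^{(c)})\ge B_1(\eta)-C\delta/n-o_P(1/n),
$$
so (5.2) gives (a) for small $\delta$. On the event in (a), $V(h^{(c)})$ is a limit of posterior variances of $\mu_c$, and so it is at most $1/(n-m)=o(d^{-1/2})$. This gives (b) with $V_0=0$.

For (c), take $A=2$ and subtract the common shift $2\sqrt d\,b_1$. Each variable $2\sqrt d\,g_j\theta_j$ has mean zero, variance at most $Cd/n^2$, and modulus at most $C\sqrt{d/(\epsilon n^2)}\le1$. By Taylor's theorem, the density of its sum with $G_j$ differs from $\phi(x)$ by at most $C(d/n^2)e^{-2x^2/5}$. By (8.1), the $\chi^2$-divergence between the two cases is at most $Cd^2/n^4$ in each coordinate. The sum over the $2n$ independent coordinates tends to zero, which proves (c).

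*Cases (ii) and (iii).* By (A2) and $\Delta_0\le\Delta_3$, we have $n\epsilon^2\to\infty$. Thus $\ell\to\infty$, $m\to\infty$ and $\eta\sqrt d=o(\epsilon)$. In both cases $n\eta\le C\sqrt\epsilon$, so (A2) also gives $d/n\to\infty$. Let
$$
h_j^{(c)}=\frac{\sigma_c\eta t_j}4\,\theta_j,\qquad \lambda=\frac{A\eta\sqrt d}4,\qquad V_0=\frac1{2n}+\frac\eta4-\frac{n\eta^2}8\,\mathbb E\theta^2,
$$
where the $\theta_j$ are independent with a law $P$ chosen below. Condition (c) follows if $n\chi^2(P,\lambda)\to0$.

In case (ii), take $A=2$ and $p=\epsilon/(1+2C_1\delta)$. Choose $C_\xi$ so large that $\lambda\le\delta p/(12\sqrt\ell)$, and take $P$ from Lemma 8.2(a). Then $n\chi^2(P,\lambda)\le Cn\epsilon^2e^{-2\ell}\to0$. By (5.2), $V_0\ge B_2(\eta)-C\delta/n\ge\xi/(8n)$ for small $\delta$.

In case (iii), take $A=1+\xi/4$, and take $P$ from Lemma 8.2(b) with $L=(1-\xi/8)\arcsin\omega_0$. Here $\ell\sim\log n$ and $\lambda\le(1-\xi/4)\arcsin(\omega)/\sqrt\ell$. So eventually $L^2/\lambda^2\ge(1+\xi/8)\log n$, and $n\chi^2(P,\lambda)\to0$. Since $n\eta\to0$, we again have $V_0\ge\xi/(8n)$ eventually.

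In both cases, $P(\theta\ne1)/\epsilon$ is eventually at most a constant smaller than one. This gives the size condition in (a). Moreover, $\mathbb E\theta^4\le C\epsilon^{-3}$, $\mathbb E\theta^2\le C/\epsilon$ and $\mathbb E|\theta|\le1+\sqrt{\epsilon\,\mathbb E\theta^2}\le C$. For $h=h^{(c)}$, (5.1) reads
$$
V(h)-V_0=-2\bar h-\big(\|h\|^2-\mathbb E\|h\|^2\big)+\Big\{2n\bar h^2+\frac{n\eta}{2+n\eta}\frac{(t^\top h)^2}{2n}\Big\}.
$$
The first two terms have mean zero. Their standard deviations are at most $C\eta/\sqrt m$ and $C\eta^2\sqrt{n/\epsilon^3}$, and both are $o(\min\{n^{-1},d^{-1/2}\})$. The term in braces is nonnegative and at most
$$
\frac1n\Big(\sum_j|h_j|\Big)^2=O_P(n\eta^2)=o_P(d^{-1/2}).
$$
This proves (a) and (b). ∎

Call $\Delta^\star$ an *exact threshold* if, under (A2) and for every $\xi$, we have $\mathcal R\to0$ when $\Delta_0\ge(1+\xi)\Delta^\star$ and $\mathcal R\to1/2$ when $\Delta_0\le(1-\xi)\Delta^\star$.

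**Corollary 8.4 (Phase diagram).** *Under (A1), the exact threshold is*
$$
\Delta^\star=\begin{cases}
\big(\omega+\sqrt{4\omega+5\omega^2}\big)\,d/n, & d\ll n^{3/2},\\[1mm]
\big(\omega+\sqrt{4\omega+\omega^2}\big)\,d/n, & n^{3/2}\ll d\ll\epsilon n^2/\ell,\\[1mm]
4\arcsin(\omega)\sqrt{d/\ell}, & d\gg n^2/\log n\ \text{ and }\ \epsilon\to\epsilon_0>0.
\end{cases}
$$
*For every sequence satisfying (A1)–(A2), the transition from $\mathcal R\to1/2$ to $\mathcal R\to0$ takes place between two absolute constant multiples of*
$$
\min\Big\{\frac{\sqrt\epsilon\,d}n,\ \ \epsilon\sqrt{\frac d{\log(e+n\epsilon^2)}}\Big\}.
$$

*Proof.* Combine Theorems 6.1(i), 7.1 and 8.3 with $\Delta_1\asymp\Delta_2$ and $\Delta_2/\Delta_3\asymp\sqrt{d\ell/(\epsilon n^2)}$. ∎

## 9. Discussion

The outliers that determine these limits cannot be found in the training sample. They keep the simplex geometry intact and change only its position relative to the unknown means. The diagonal of the centered Gram matrix, which Nakayama (2026) proposes as a diagnostic for orthogonal outliers, therefore cannot expose them. By Theorem 6.1, no bias correction or soft margin restores the clean consistency condition against arbitrary outliers when $n$ is fixed.

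The new observation is the only point known to be clean, and the three phases reflect how much it reveals about the vector $h$. Consider a fixed outlier fraction. For $n\ll d\ll n^{3/2}$, the class means of the scores are all that matter, and a hyperplane is optimal. Beyond $n^{3/2}$ their variances become usable, and a quadratic rule is optimal. In both phases classification requires separation of the estimation order $d/n$. Only beyond $n^2/\log n$ does classification again need less than that order.

Several questions are not settled here.

- The bound $m\le n/20$ enters through Lemma 3.1 and Proposition 4.2. We do not know the largest outlier fraction for which the formulas hold.
- We give the order of the threshold, but not its constant, at the two phase boundaries and in the third phase when $\epsilon\to0$.
- Our lower bounds use outliers that depend on the inliers. They do not apply to independent outliers, for which the thresholds may be smaller.
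- Unequal class sizes and unknown covariance matrices remain to be treated.
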